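# Instance-optimal preference-based racing

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the high-confidence sample complexity of preference-based racing, in which the best $\kappa$ of $K$ options under the Copeland relation must be selected by comparing sampled outcomes. We introduce a characteristic time $T^*$ and a comparison-based algorithm whose expected number of samples is at most $(1+O(\epsilon))\,T^*[\log(1/\delta)+\log\log T^*+\mathrm{poly}(K/\epsilon)]$. The bound holds at every confidence level, for every outcome space and every preference relation. A lower bound matches its leading term, including the constant, on every instance. For algorithms that may assume the relation to be a partial order, we determine the optimal asymptotic constant as well.

**Keywords** Preference learning · Racing algorithms · Sample complexity · Empirical likelihood

## 1 Introduction

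Preference-based reinforcement learning replaces numerical rewards by comparisons between histories. In the policy search method of Busa-Fekete et al. (2014), a *racing algorithm* selects the best policies of each generation. Rollouts are the resource to be saved, and a rollout can be compared with all others once it has been generated.

The main theorem of that paper bounds the number of rollouts through the smallest preference gap of each policy. Every policy is thus charged for its hardest comparison, even one that is irrelevant to the selection. The theorem also excludes ties, needs a sufficiently large horizon as input, and has no matching lower bound. Its authors leave variance-dependent guarantees open. Later work has mostly concerned dueling bandits, where samples are not reused.

In this paper, we replace that bound by one whose leading term is optimal on every instance (Theorems 5 and 8). The gain can be an unbounded factor, both over the original bound and over every algorithm based on duels. There are two obstacles: winning probabilities are bilinear in unknown nonparametric distributions, and the learner sees nothing but comparisons. We handle them with a finite-sample likelihood test for all winning probabilities at once, and with an estimate of the test's power that does not depend on the outcome space.

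Section 2 recalls the problem. Section 3 introduces the characteristic time and proves the lower bound. The algorithm is presented and analyzed in Sect. 4 and refined for partial orders in Sect. 5. Practical issues and related work are discussed in Sects. 6 and 7, and Sect. 8 concludes.

## 2 Preference-based racing

### 2.1 The racing task

An *instance* $P$ consists of distributions $P_1,\dots,P_K$, called options, on a space $\Xi$ with a measurable asymmetric relation $\succ$. Partial orders are a special case. Let $s(x,y)$ be $1$ if $x\succ y$, $0$ if $y\succ x$, and $1/2$ otherwise. We write $\nu f=\int f\,d\nu$ and
$$S(\nu,\nu')=\iint s\,d\nu\,d\nu',\qquad s_{kl}=S(P_k,P_l),\qquad \Delta_{kl}=s_{kl}-\tfrac12 .$$
The Copeland score of option $k$ is $d_k=\#\{l\ne k:\Delta_{kl}>0\}$. Throughout, $I$ denotes a subset of $[K]$ of size $\kappa$, where $1\le\kappa<K$. It is a *solution* if $d_i\ge d_j$ for all $i\in I$ and $j\notin I$.

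An algorithm draws independent samples from adaptively chosen options, and observes $s(x,y)$ for any two draws. Its total number of draws is $\tau$. It is *$\delta$-correct* if, on every instance, it stops and returns a non-solution with probability at most $\delta$. We put $L=\log(1/\delta)$.

### 2.2 The known guarantee

Suppose that no $\Delta_{kl}$ with $k\neq l$ vanishes. Theorem 7 of Busa-Fekete et al. (2014) states that, for a large enough horizon $n_{\max}$, their algorithm PBR finds a solution with probability $1-\delta$ using
$$O\Big(H\log\frac{2K^2n_{\max}}{\delta}\Big)\ \text{ draws},\qquad H=\sum_k\max_{l\ne k}\Delta_{kl}^{-2}.\tag{1}$$
The printed prefactor is $1/4$, which is too small for PBR already on two deterministic options. The argument yields the prefactor $2$, since the confidence radius has to fall below $|\Delta_{kl}|/2$.

## 3 The characteristic time of a race

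Section 3.1 defines our complexity measure, Sect. 3.2 compares it with $H$, and Sect. 3.3 shows that it is a lower bound.

### 3.1 Weightings and refutation

Let $E$ be a set of ordered pairs of distinct options, containing no pair together with its reverse. Let $z_i$ be the out-degree of $i$ and $o_j$ the in-degree of $j$ in $E$. We say that $E$ *certifies* $I$ if
$$z_i\ge K-1-o_j\qquad\text{for all } i\in I,\ j\notin I .$$
Enlarging $E$ preserves certification. We use two further facts.

- **(F1)** If $E$ certifies $I$ and $\Delta_{kl}>0$ on $E$, then $I$ is a solution, because $d_i\ge z_i\ge K-1-o_j\ge d_j$.
- **(F2)** If $E$ does not certify $I$, then $E$ extends to a tournament in which $I$ is not a solution. Take a violating pair $i,j$, and let $i$ lose and $j$ win all their undecided comparisons.

Below, $\mu=(\mu_1,\dots,\mu_K)$ is either $P$ or a tuple $\hat P$ of empirical distributions. We regard $\hat P_k$ as the uniform distribution on the draws of option $k$.

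**Definition 1** A *weighting* of $\mu$ is a tuple $q=(q_1,\dots,q_K)$ of positive functions with $\mu_kq_k\le1$ and finite *costs* $c_k(q)=\mu_k(-\log q_k)$. It *secures* $(k,l)$ if $S(q_k\mu_k,q_l\mu_l)>1/2$. It *refutes* $I$ if the set of secured pairs does not certify $I$.

The missing mass $1-\mu_kq_k$ stands for unseen outcomes, which may compare in any way.

**Definition 2** For $w\in[0,\infty)^K$, let
$$C_\mu(w,I)=\inf\Big\{\sum_kw_kc_k(q): q\text{ refutes }I\Big\}.\tag{2}$$
The *characteristic time* $T^*$ is defined by $1/T^*=\sup_{w,I}C_P(w,I)$, where $w$ ranges over probability vectors.

The statistic $\hat C=C_{\hat P}$ depends only on the observed comparisons. Each $C_\mu$ is nondecreasing and positively homogeneous in $w$. The constant weighting $0.7$ secures nothing, so $C_\mu(w,I)\le0.36\sum_kw_k$. With $\varphi(t)=t-1-\log t\ge0$, we have
$$c_k(q)=\mu_k\varphi(q_k)+(1-\mu_kq_k).\tag{3}$$

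### 3.2 Explicit bounds

Let $\sigma_{kl}^2=\mathrm{Var}\big(\mathbb E[s(X_k,X_l)\mid X_k]\big)$ for independent $X_k\sim P_k$ and $X_l\sim P_l$.

**Proposition 3** *Let $E$ certify some $I$, with $\Delta_{kl}>0$ on $E$. Write $l\sim k$ if $(k,l)$ or $(l,k)$ is in $E$, and let an empty maximum be zero. Then*
$$T^*\le\frac12\sum_k\max_{l\sim k}\frac1{\Delta_{kl}^2}\qquad\text{and}\qquad T^*\le\sum_k\max_{l\sim k}\Big(\frac{64\sigma_{kl}^2}{\Delta_{kl}^2}+\frac{16}{|\Delta_{kl}|}\Big).$$
*In particular, $T^*\le H/2$ when there are no ties.*

*Proof* Let $n_k$ be the $k$-th summand of the bound under consideration. It suffices to show $\sum_kn_kc_k\ge1$ for every $q$ refuting $I$, where $c_k=c_k(q)$. Such a $q$ fails to secure some $(k,l)\in E$. Write $\Delta=\Delta_{kl}$.

For the first bound, let $Y=1-2\Delta+4\Delta\, s(X_k,X_l)$. Then $\mathbb E[q_k(X_k)q_l(X_l)Y]\le1$. Jensen's inequality, concavity of the logarithm and Pinsker's inequality give
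$$c_k+c_l\ge\mathbb E\log Y\ge s_{kl}\log(1+2\Delta)+(1-s_{kl})\log(1-2\Delta)\ge2\Delta^2 ,$$
as required.

For the second bound, let $u_k=\min(q_k,2)-1$. We have $u_k^2\le4\varphi(q_k)$ and $(q_k-2)_+\le2\varphi(q_k)$. So (3) gives $P_ku_k^2\le4c_k$ and $-2c_k\le P_ku_k\le0$. Expanding $S((1+u_k)P_k,(1+u_l)P_l)$ and applying the Cauchy–Schwarz inequality yields
$$\tfrac12\ge s_{kl}-(2\sigma_{kl}\sqrt{c_k}+4c_k)-(2\sigma_{lk}\sqrt{c_l}+4c_l).$$
If $n_kc_k<1$ and $n_lc_l<1$, each bracket is smaller than $\Delta/2$, a contradiction. □

**Example 4** Let $K=2$, $N\ge2$ and $\Xi=[N]\times\{0,1\}$, with $(u,1)\succ(u,0)$ as the only preferences. This order embeds in the Pareto order of the plane. Under both options, let $u$ be uniform and the second coordinate independent of it, with respective means $(1\pm1/N)/2$.

Then $\Delta_{12}=1/(2N^2)$ and $\sigma_{12},\sigma_{21}\le1/(4N)$. Hence $T^*\le96N^2$, whereas $H=8N^4$.

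A duel (win, loss or incomparability) has Kullback–Leibler divergence $O(N^{-3})$ from a duel with the options exchanged. For a $\delta$-correct algorithm based on duels, this divergence times the expected number of duels is at least $\log(1/(2.4\delta))$ (Kaufmann et al. 2016, Lemma 1). Every such algorithm therefore needs $\Omega(N^3L)$ draws for $\delta\le1/4$.

### 3.3 A lower bound

**Theorem 5** *For every instance, every $\delta$-correct algorithm and $0<\eta\le1/8$,*
$$\mathbf P\big(\tau<(1-5\eta)\,T^*L\big)\le2^{K+1}\delta^{\eta^4}.$$

*Proof* Fix $I$ and $\gamma>1/T^*$. Let $\mathcal A$ be the event that the algorithm stops and returns $I$. Let $x_t$ be the $t$-th draw and $k_t$ its option.

*Step 1: change of measure.* We claim that every $q$ refuting $I$ satisfies
$$\mathbb E\Big[\mathbb I_{\mathcal A}\prod_{t\le\tau}q_{k_t}(x_t)\Big]\le\delta.\tag{4}$$
Extend the secured pairs to a tournament $\mathcal T$ by (F2), and fix $0<\zeta<1$. Define an instance $Q$ on $(\Xi\cup\{*\})\times[K]$ as follows. Option $k$ yields $(x,k)$ according to the measure $(1-\zeta)q_kP_k$, and $(*,k)$ with the remaining probability. Ordinary points compare as before. Two points from different options, at least one of which is a star, compare as their options do in $\mathcal T$.

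If $(k,l)\in\mathcal T$, then $(l,k)$ is not secured, so $S(Q_l,Q_k)\le(1-\zeta)^2/2<1/2$. Thus $I$ is not a solution for $Q$, and $\mathcal A$ has probability at most $\delta$ under $Q$. Restricting to runs without stars and letting $\zeta\to0$ gives (4).

*Step 2: bounded weightings.* For such a $q$, let $\bar q_k=\max(q_k,\eta)$ and $q_k'=e^{-2\eta c_k}\bar q_k$. Since $\varphi(\eta)\ge1$, the added mass $\xi_k=P_k(\bar q_k-q_k)$ is at most $\eta c_k$. For an unsecured pair,
$$S(\bar q_kP_k,\bar q_lP_l)\le\tfrac12+\xi_k+\xi_l+\xi_k\xi_l\le\tfrac12e^{2\xi_k+2\xi_l}.$$
Hence $q'$ is a weighting that refutes $I$.

Put $\lambda=\eta^3$ and $y=-\log\bar q_k\le\log(1/\eta)$. Taylor's formula gives $e^{\lambda y}\le1+\lambda y+\lambda^2y^2/(2\eta)$ and $\eta y^2/2\le\varphi(\bar q_k)\le\varphi(q_k)$. Therefore
$$\log P_k\big[(q_k')^{-\lambda}\big]\le\lambda(1+3\eta)c_k(q).\tag{5}$$

*Step 3: mixing.* The convex hull of the cost vectors of weightings refuting $I$ meets $(-\infty,\gamma)^K$. Otherwise, a separating hyperplane would give a probability vector $w$ with $C_P(w,I)\ge\gamma$. So there are finitely many refuting $q^r$ and probabilities $\pi_r$ with $\sum_r\pi_rc_k(q^r)<\gamma$ for all $k$.

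Let $g_k=-\sum_r\pi_r\log (q^r)'_k$ and $Z_t=\sum_{u\le t}g_{k_u}(x_u)$. By (4) and the inequality of arithmetic and geometric means, $\mathbb E[\mathbb I_{\mathcal A}e^{-Z_\tau}]\le\delta$. By (5) and Hölder's inequality, $\exp(\lambda Z_t-\lambda(1+3\eta)\gamma t)$ is a supermartingale. By Ville's maximal inequality, outside an event of probability $\delta^{\eta^4}$,
$$Z_t\le(1+3\eta)\gamma t+\eta L\quad\text{for all }t.$$
If moreover $\tau\le(1-5\eta)L/\gamma$, then $Z_\tau\le(1-\eta)L$. Consequently,
$$\mathbf P\big(\mathcal A,\ \tau\le(1-5\eta)L/\gamma\big)\le\delta^{\eta^4}+\delta^\eta .$$
Sum over $I$ and let $\gamma\downarrow1/T^*$. □

The alternatives $Q$ have no ties, so the theorem also covers algorithms that are correct only in the absence of ties.

## 4 Empirical-likelihood racing algorithm

Section 4.1 shows that a large value of $\hat C$ is reliable evidence for a solution. Section 4.2 shows that $\hat C$ is close to $C_P$. The algorithm is given in Sect. 4.3 and analyzed in Sect. 4.4. In the first two subsections, $\hat P_k$ is based on a fixed number $n_k\ge1$ of draws, and $n=(n_1,\dots,n_K)$.

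### 4.1 A test for candidate solutions

**Theorem 6** *For $0<\epsilon\le1/2$ and $\beta>0$,*
$$\mathbf P\big(\hat C(n,I)\ge\beta\text{ for some non-solution }I\big)\le(100/\epsilon)^{K^2}e^{-(1-\epsilon)\beta}.$$

*Proof* Fix $\zeta>0$ and start from $\nu=P$. For $k=1,\dots,K$ in turn, we replace $\nu_k$ by a finitely supported distribution $Q_k\ge q_k\hat P_k$. Treating one option at a time makes the constraints linear.

At step $k$, condition on the previous steps, which are independent of the draws of option $k$. Let
$$g(x)=\Big(\int s(x,y)\,d\nu_l(y)-S(P_k,\nu_l)\Big)_{l\ne k}.$$
Let $\mathcal K$ be the closed convex hull of the support of $g(X_k)$, and work in its linear span. As $P_kg=0$, the origin is interior to $\mathcal K$. Hence
$$\Lambda=\{\lambda:1+\lambda\cdot y\ge0\text{ for all }y\in\mathcal K\}$$
is a compact convex neighborhood of the origin.

Let $\lambda^*$ maximize $\prod_a(1+\lambda\cdot g(x_a))$ over $\Lambda$, where $x_a$ runs through the draws of option $k$. Put $q_k=1/(1+\lambda^*\cdot g)$ on these draws. The maximum equals $e^{n_kc_k(q)}$, so Lemma 13 in the Appendix gives, conditionally,
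$$\mathbb E\,e^{(1-\epsilon)n_kc_k(q)}\le(100/\epsilon)^K.\tag{6}$$

First-order optimality says that $\hat P_k[q_k(1+\lambda\cdot g)]\le1$ for all $\lambda\in\Lambda$. Put $\omega=1-\hat P_kq_k$ and $y=-\hat P_k(q_kg)$. Then $\omega+\lambda\cdot y\ge0$ on $\Lambda$. Thus $\omega\ge0$ and, by separation, $y\in\omega\mathcal K$.

There is therefore a finitely supported measure $R_k$ on $\Xi$ of mass $\omega$ with $\|R_kg-y\|_\infty\le\zeta$. For a measurable choice, use the first suitable rational convex combination of an auxiliary i.i.d. sequence from $P_k$. Let $Q_k=q_k\hat P_k+R_k$. Then $\|Q_kg\|_\infty\le\zeta$, so this step changes each $S(\nu_k,\nu_l)$ by at most $\zeta$.

In the end,
$$|S(Q_k,Q_l)-s_{kl}|\le2\zeta\quad\text{for all }k\ne l.\tag{7}$$
So the weighting $e^{-2\zeta}q$ secures only pairs with $\Delta_{kl}>0$. By (F1), it refutes every non-solution $I$, whence $\hat C(n,I)\le\sum_kn_k(c_k(q)+2\zeta)$. Apply (6) successively, use Markov's inequality, and let $\zeta\to0$. □

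### 4.2 Estimating the cost of refutation

The next theorem is the main step. Its error bound involves neither the gaps nor the outcome space.

**Theorem 7** *There is an absolute integer constant $a\ge1$ with the following property. Let $M\ge8K$, $b\ge M^a$, and $n_k\ge b/M$ for all $k$. With probability at least $1-3K^2/M^2$, simultaneously for all $I$ and $w\in(0,\infty)^K$,*
$$\big|\min\{\hat C(w,I),\ell\}-\min\{C_P(w,I),\ell\}\big|\le\frac{23b}{M}\sum_k\frac{w_k}{n_k},\qquad\text{where }\ell=b\min_k\frac{w_k}{n_k}.$$

*Proof* Put $\gamma_k=b/n_k\le M$, $D=M^{30}$ and $B=DM$. Each requirement on $a$ below asks that $b$ or $n_k\ge M^{a-1}$ exceed a fixed power of $M$. Let $\psi$ equal $\varphi$ on $(0,M]$ and its second-order Taylor polynomial at $M$ beyond $M$. Then $\psi\ge\varphi$ and $\psi(t)\ge(t-1)^2/(2M^2)$.

*Step 1: finitely many features.* For $k<l$, consider
$$\bar s(x,y)=s(x,y)-\mathbb Es(x,X_l)-\mathbb Es(X_k,y)+s_{kl}.$$
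This kernel has zero conditional means, is bounded by $2$, and has norm at most $1$ in $L^2(P_k\otimes P_l)$. At most $M^{14}$ of its singular values exceed $M^{-7}$. By the singular value equations, the corresponding singular functions have versions bounded by $2M^7$. Let $\rho=\rho_{kl}$ be what remains of $\bar s$ after these terms are removed.

For each option $k$, form a vector $F_k$ consisting of the constant $1$ and, from every pair involving $k$, its conditional mean and its retained singular functions divided by $2M^7$. Then $F_k$ has at most $D$ coordinates, all with values in $[-1,1]$. Using $s(y,x)=1-s(x,y)$, we obtain for all $k\ne l$
$$s(x,y)=F_k(x)^\top\Gamma_{kl}F_l(y)+\rho_{kl}(x,y),\tag{8}$$
where $\rho_{lk}(y,x)=-\rho_{kl}(x,y)$. Both $\|\rho_{kl}\|_\infty$ and the sum of the absolute entries of $\Gamma_{kl}$ are at most $D$.

Under $P$, the kernel $\rho$ has zero conditional means and operator norm at most $M^{-7}$. The fourth powers of its singular values sum to at most $M^{-14}$.

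Under $\hat P$, orthogonality shows that the overall mean of $\rho$ has second moment at most $1/(n_kn_l)$. Likewise, its row means and column means have expected squared empirical $L^2$ norms at most $1/n_l$ and $1/n_k$. The fourth power of its empirical operator norm is at most the average of
$$\rho(x,y)\rho(x,y')\rho(x',y)\rho(x',y')$$
over all draws $x,x'$ of $k$ and $y,y'$ of $l$. Separating repeated indices bounds the expectation of this average by $M^{-14}+D^4(1/n_k+1/n_l)\le2M^{-14}$, for large $a$.

By Markov's inequality, except with probability $5/M^2$ per unordered pair, the absolute overall mean and these three norms are at most $M/\sqrt{n_kn_l}$, $M/\sqrt{n_l}$, $M/\sqrt{n_k}$ and $M^{-3}$, respectively. Assume this holds. Let $\mu\in\{P,\hat P\}$, and suppose that $\mu_k\psi(q_k)\le2\gamma_k$ for all $k$. Then $\|q_k-1\|_{L^2(\mu_k)}\le2M\sqrt{\gamma_k}$. Expanding around $1$ gives, for large $a$,
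$$\Big|\iint\rho\,q_kq_l\,d\mu_kd\mu_l\Big|\le\sqrt{\gamma_k\gamma_l}\Big(\frac Mb+\frac{4M^2}{\sqrt b}+\frac4M\Big)\le\frac{3(\gamma_k+\gamma_l)}M.\tag{9}$$

*Step 2: matching the features.* Fix an option and drop its index. Let $G(v)=\sup_{t>0}(vt-\psi(t))$. Then $G(0)=0$, $G'(0)=1$ and $G''=\min(G',M)^2$, and $G'(v)=1/(1-v)$ for $v\le0$. On $[-B,B]$, therefore, $G$ is $(1+M^2B)$-Lipschitz and $G''\ge(1+B)^{-2}$.

For a vector $y$, let $\Psi_\mu(\lambda)=\lambda\cdot y-\mu G(\lambda\cdot F)$. We have
$$V_\mu(y):=\max_{\|\lambda\|_1\le B}\Psi_\mu(\lambda)=\min_{q>0}\big\{\mu\psi(q)+B\|\mu(qF)-y\|_\infty\big\}.\tag{10}$$
Here "$\le$" follows from the definition of $G$. Equality holds at $q=G'(\lambda^*\cdot F)$ for a maximizer $\lambda^*$, because optimality gives $\lambda^*\cdot(y-\mu(qF))=B\|y-\mu(qF)\|_\infty$.

Write $|\lambda|=\|\lambda\cdot F\|_{L^2(P)}$, and let
$$r=6(1+B)\sqrt\gamma,\qquad\Omega=\{\lambda:\|\lambda\|_1\le B,\ |\lambda|\le r\}.$$
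Symmetrization costs a factor $2$. Removing a Lipschitz function that vanishes at zero from a Rademacher supremum costs twice its Lipschitz constant (Ledoux and Talagrand 1991, Theorem 4.12). Applying Cauchy–Schwarz in an orthonormal basis of the span of $F$, we get, for large $a$,
$$\mathbb E\sup_\Omega|\Psi_P-\Psi_{\hat P}|\le4(1+M^2B)\,r\sqrt{D/n}=24(1+M^2B)(1+B)\gamma\sqrt{D/b}\le\frac{\gamma}{M^3}.$$
The supremum does not depend on $y$. Except with probability $M^{-2}$, it is at most $\gamma/M$. We claim that then, for all $y$,
$$\min\{V_P(y),V_{\hat P}(y)\}\le\gamma\quad\Longrightarrow\quad|V_P(y)-V_{\hat P}(y)|\le\gamma/M.\tag{11}$$

Let $\lambda^*$ maximize $\Psi_P$. Strong concavity gives
$$\Psi_P(\lambda)\le V_P-\frac{|\lambda-\lambda^*|^2}{2(1+B)^2}.$$
Suppose first that $V_P\le3\gamma$. Taking $\lambda=0$ shows $|\lambda^*|\le(1+B)\sqrt{6\gamma}$. Where $|\lambda|=r$, we thus have $\Psi_P\le-3\gamma$ and $\Psi_{\hat P}<0=\Psi_{\hat P}(0)$. By concavity, both maxima are attained in $\Omega$, which proves (11).

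Suppose next that $V_P>3\gamma$. Take $\lambda$ on the segment $[0,\lambda^*]$ with $\Psi_P(\lambda)=3\gamma$. It maximizes $\Psi_P$ on $[0,\lambda]$, so strong concavity gives $\lambda\in\Omega$. Then $V_{\hat P}\ge3\gamma-\gamma/M>\gamma$, and (11) is vacuous.

The exceptional events of Steps 1 and 2 have total probability at most $3K^2/M^2$. We exclude them from now on.

*Step 3: transferring a weighting.* Let $(\mu,\mu')$ be $(P,\hat P)$ or $(\hat P,P)$. Let $q$ be a weighting of $\mu$ that refutes $I$, with $c_k(q)\le\gamma_k$ for all $k$.

First replace $q_k$ by $\min(q_k,M)$. This secures no new pair. It raises $c_k$ by at most $\gamma_k/M$, since $\log(t/M)\le\varphi(t)/M$ for $t\ge M$. Afterwards, $\mu_k\psi(q_k)=\mu_k\varphi(q_k)\le\gamma_k$.

Apply (10) and (11) to $y_k=\mu_k(q_kF_k)$. They give $\tilde q_k>0$ with
$$\mu_k'\psi(\tilde q_k)+B\|\mu_k'(\tilde q_kF_k)-y_k\|_\infty\le\mu_k\varphi(q_k)+\gamma_k/M\le2\gamma_k.\tag{12}$$
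We have $\|y_k\|_\infty\le1$, and each feature integral changes by at most $2\gamma_k/B\le1$. So the integral of the first term of (8) changes by at most $4(\gamma_k+\gamma_l)/M$. Using (9) for both $\mu$ and $\mu'$,
$$S(\tilde q_k\mu_k',\tilde q_l\mu_l')\le S(q_k\mu_k,q_l\mu_l)+10(\gamma_k+\gamma_l)/M.$$
As the constant is a feature, we also have $|\mu_k'\tilde q_k-\mu_kq_k|\le\gamma_k/M$.

It follows that $q_k'=e^{-20\gamma_k/M}\tilde q_k$ defines a weighting of $\mu'$ that secures only pairs secured by $q$. Hence $q'$ refutes $I$. By (3) and (12), $c_k(q')$ exceeds the original $c_k(q)$ by at most $(1+1+1+20)\gamma_k/M$.

Finally, suppose that the smaller of $\hat C(w,I)$ and $C_P(w,I)$ is below $\ell$, as otherwise there is nothing to prove. All its nearly optimal weightings satisfy $c_k\le\gamma_k$. Transferring them proves the theorem. □

### 4.3 The algorithm

The empirical-likelihood race (ELR) takes $\delta\in(0,1)$ and $\epsilon\in(0,1/2]$ as inputs. Let $\mathcal W$ be the set of probability vectors with all entries at least $\epsilon/K$, and put
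$$M=\Big\lceil\frac{100K}{\epsilon^2}\Big\rceil,\qquad m=M^a,\qquad\beta_t=m+\frac1{1-\epsilon}\Big(\log\frac{2t^{1+\epsilon}}{\epsilon\delta}+K^2\log\frac{100}\epsilon\Big).$$

**Algorithm 1** ELR$(\kappa,\delta,\epsilon)$

For $t=1,2,\dots$:

1. Draw $2^tm$ fresh samples from every option (the *pilot*).
2. On the pilot, maximize $\hat C(w,I)$ over $w\in\mathcal W$ and $I$. For a maximizer, set $v=\min\{\hat C(w,I),2^{-t}\}$.
3. If $v<2^{-t}/4$, go to the next round.
4. Draw $n_k=\lceil(1+4\epsilon)\beta_tw_k/v\rceil$ fresh samples from each option $k$ (the *test*).
5. If $\hat C(n,I)\ge\beta_t$ on the test sample, return $I$.

The pilot proposes a solution and an allocation at a cost that does not depend on $\delta$. The test then verifies the proposal.

### 4.4 Analysis of the ELR algorithm

**Theorem 8** *ELR is $\delta$-correct. There is an absolute constant $A\ge4$ such that, on every instance with $T^*<\infty$,*
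$$\mathbb E\tau\le(1+A\epsilon)\,T^*\Big[\log\frac1\delta+\log\log_2(2T^*)+\Big(\frac K\epsilon\Big)^A\Big].$$

*Proof* Given the pilot, $I$ and $n$ are fixed. By Theorem 6, round $t$ returns a non-solution with probability at most $\epsilon\delta/(2t^{1+\epsilon})$. These numbers sum to at most $\delta$.

Let $C^*=\max_{w\in\mathcal W,I}C_P(w,I)$. Mixing any allocation with the uniform one shows $C^*\ge(1-\epsilon)/T^*$. Since $C^*<1/2$, there is an integer $t^*\ge1$ with $2^{-t^*-1}\le C^*<2^{-t^*}$.

We apply Theorem 7 to the pilot with $b=mK/\epsilon$, and to the test with $b=2\beta_t$. The latter is allowed because $n_k\ge2\beta_t\epsilon/K\ge b/M$. Call a round *good* if the conclusion holds for its pilot and for its test, if there is one. Given the past, a round is bad with probability at most $p=6K^2/M^2\le\epsilon/10$. In a good round, the pilot satisfies
$$\big|\min\{\hat C(w,I),2^{-t}\}-\min\{C_P(w,I),2^{-t}\}\big|\le\epsilon2^{-t}/4\quad\text{for all }w\in\mathcal W\text{ and }I.$$
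This has three consequences.

(i) *A test in a good round ends the race.* Since $v\ge2^{-t}/4$, we have $C_P(w,I)\ge(1-\epsilon)v$. Hence $C_P(n,I)\ge(1+4\epsilon)(1-\epsilon)\beta_t\ge(1+\epsilon)\beta_t$. Theorem 7 with weight vector $n$ gives $\hat C(n,I)\ge(1+\epsilon-46K/M)\beta_t\ge\beta_t$.

(ii) *A good round $t\ge t^*$ performs a test.* Indeed, $v\ge2^{-t}(1/2-\epsilon/4)$.

(iii) *A test in a good round $t\le t^*$ has $v\ge C^*/(1+\epsilon)$.* Indeed, $C^*\le v+\epsilon2^{-t}/4\le(1+\epsilon)v$.

By (i) and (ii), round $t^*+j$ is reached with probability at most $p^j$. The pilots and the rounding in line 4 therefore cost $O(Km2^{t^*})$ draws in expectation.

Apart from rounding, any test in round $t$ costs at most $12\beta_t2^t$, and $\beta_{t^*+j}\le(1+j)\beta_{t^*}$. The tests in bad rounds $t\le t^*$ and in all later rounds thus have expected cost at most
$$12\beta_{t^*}2^{t^*}\Big(2p+\sum_{j\ge1}(1+j)(2p)^j\Big)=O(\epsilon\beta_{t^*}2^{t^*}).$$
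By (i), at most one further test occurs. By (iii), it costs at most $(1+4\epsilon)(1+\epsilon)\beta_{t^*}/C^*$.

As $2^{t^*}<1/C^*\le T^*/(1-\epsilon)$, we obtain
$$\mathbb E\tau\le(1+O(\epsilon))T^*\beta_{t^*}+O(KmT^*).$$
It remains to insert $t^*\le\log_2(2T^*)$ and $m=(K/\epsilon)^{O(1)}$. □

**Corollary 9** *Let $T^*<\infty$, $\epsilon\le1/8$ and $L\ge(K/\epsilon)^{A+1}+\epsilon^{-1}\log\log_2(2T^*)$. Then the expected number of draws of ELR is at most $1+O(\epsilon)$ times that of any $\delta$-correct algorithm on the same instance. Moreover, with $\epsilon=\min\{1/2,L^{-1/(A+1)}\}$, ELR satisfies*
$$\lim_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}=T^*$$
*on every instance with $T^*<\infty$.*

*Proof* In the first case, Theorem 5 with $\eta=\epsilon$ gives $\mathbb E\tau\ge(1-6\epsilon)T^*L$ for every $\delta$-correct algorithm. Theorem 8 gives $\mathbb E\tau\le(1+O(\epsilon))T^*L$ for ELR. The limit follows from the same two theorems, letting $\eta\to0$ after $\delta\to0$. □

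By Proposition 3, ELR adapts to the variances and to the best certificate without knowing either. Ties outside that certificate are harmless, and no horizon is needed.

## 5 Exploiting transitivity

Like PBR, ELR makes no use of transitivity. An algorithm that has to be correct only on partial orders faces fewer alternatives. In this section, $\succ$ is a partial order, and we determine the optimal constant for such algorithms.

We regard a sample as a partial order on its draws, with repeated values as incomparable copies.

**Definition 10** Let $\mu$ be a tuple of distributions on a finite partial order. A *completion* of a weighting $q$ is a tuple of distributions $Q_k\ge q_k\mu_k$ on a finite partial order that contains the given one as an induced suborder. We call $q$ *admissible* for $I$ if $I$ is not a solution for some completion. Define $C^{\rm po}_\mu$ by (2), with admissible weightings in place of refuting ones.

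Again, $C_\mu^{\rm po}$ is monotone, homogeneous and at most $0.36\sum_kw_k$. For the last bound, complete the constant weighting $0.7$ by a least element for one option of $I$ and a greatest element for all others. We use three observations.

- **(R)** *Repair.* Suppose that $d_i<d_j$ under some instance, and that the winning probabilities of $Q$ are within $\zeta>0$ of those of that instance. Multiply $Q_i$ and $Q_j$ by $e^{-2\zeta}$, and put the freed masses on a new least and a new greatest element, respectively. As $e^{-2\zeta}(1/2+\zeta)<1/2$, option $i$ gains no win and option $j$ loses none, relative to the original instance. So $d_i<d_j$ holds again.
- **(B)** *Bounding.* For $\zeta\le1/2$, an admissible $q$ can be replaced by one with values in $[\zeta/8,1/\zeta]$, at extra cost at most $7\zeta$ per option. Take $e^{-4\zeta}\min\{(1-\zeta)q_k+\zeta,1/\zeta\}$, and apply (R) to $(1-\zeta)Q+\zeta\mu$. Scaling, mixing and truncation cost at most $4\zeta$, $2\zeta$ and $\zeta$.
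- **(S)** *Resampling.* Fix a number of draws per option. The law of their comparison table under the instance $\hat P$ converges in probability to its law under $P$, as all sample sizes in $\hat P$ grow. This is the law of large numbers for bounded V-statistics, applied to each of the finitely many tables.

**Proposition 11** *As $\min_kn_k\to\infty$, the statistic $\hat C^{\rm po}(w,I)$ converges in probability to a constant $C^{\rm po}(w,I)$, uniformly on $\mathcal W$ for every $\epsilon$.*

*Proof* Fix $I$, a probability vector $w$ and a small $\zeta>0$. We first show that there is an $n_0$ such that, for every finite instance $\mu$, a sample from $\mu$ with all $n_k\ge n_0$ satisfies
$$\mathbf P\big(\hat C^{\rm po}\le C^{\rm po}_\mu+O(\zeta)\big)\ge1-\zeta.\tag{13}$$
Take a nearly optimal $q$, bounded by means of (B), with completion $q_k\mu_k+R_k$. Replace $\mu_k$ by its empirical distribution. By Chebyshev's inequality, the costs, total masses and values of $S$ all change by at most $\zeta$ with probability $1-\zeta$, for an $n_0$ depending only on $K$ and $\zeta$. Normalizing and applying (R) gives (13).

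For samples from $P$, let
$$c=\inf\{u:\limsup_{\min_kn_k\to\infty}\mathbf P(\hat C^{\rm po}<u)>0\}.$$
Then $\mathbf P(\hat C^{\rm po}<c-\zeta)\to0$. Now fix sample sizes $n_k\ge n_0$. By the definition of $c$ and (S), some realization $\mu$ of a much larger sample has two properties: $C^{\rm po}_\mu<c+\zeta$, and its law of comparison tables of size $n$ is within $\zeta$ of that of $P$ in total variation. Hence (13) gives $\mathbf P(\hat C^{\rm po}\le c+O(\zeta))\ge1-2\zeta$ under $P$.

This proves pointwise convergence. Monotonicity and homogeneity extend it from a finite grid to all of $\mathcal W$. □

Define $1/T^{\rm po}=\sup_{w,I}C^{\rm po}(w,I)$, where $w$ ranges over probability vectors.

**Theorem 12** *Let $P$ be an instance on a partial order.*

*(a) Every family of algorithms that is $\delta$-correct on all partial orders has $\liminf_{\delta\to0}\mathbb E\tau/L\ge T^{\rm po}$.*

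*(b) ELR with $\hat C^{\rm po}$ in place of $\hat C$ and $m=\lceil M^a+\sqrt L\rceil$ is $\delta$-correct on all partial orders. It has $\limsup_{\delta\to0}\mathbb E\tau/L\le(1+O(\epsilon))T^{\rm po}$.*

*Proof* (a) Fix $\gamma>1/T^{\rm po}$, then $\zeta\le1/2$ with $1/T^{\rm po}+8\zeta<\gamma$, and put $\eta=\zeta/8$. Given $\delta$, Proposition 11 and (S) provide a finite instance $\mu$ such that

- $\sup_{w,I}C_\mu^{\rm po}(w,I)\le1/T^{\rm po}+\zeta$, and
- its law of comparison tables for $\lceil L/\gamma\rceil$ draws per option is within $\zeta$ of that of $P$.

For the first property, note that restricting the supremum to $\mathcal W$ loses a factor of at most $1-\epsilon$, and that $\epsilon$ may be taken arbitrarily small.

Now apply the proof of Theorem 5 to $\mu$, using admissible weightings bounded below by $\eta$. Inequality (4) holds with their completions as alternatives. Step 2 only scales them down, which preserves admissibility. The mixture in Step 3 exists by (B). Returning to $P$, we obtain
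$$\mathbf P\big(\tau\le(1-5\eta)L/\gamma\big)\le2^{K+1}\delta^{\eta^4}+\zeta .$$
Let $\delta\to0$, then $\zeta\to0$, and finally $\gamma\downarrow1/T^{\rm po}$.

(b) In the proof of Theorem 6, $Q$ is a completion of $q$. By (7) and (R), $e^{-4\zeta}q$ is admissible for every non-solution. So Theorem 6 holds for $\hat C^{\rm po}$, which gives correctness.

Assume $T^{\rm po}<\infty$, and define $C^*$ and $t^*$ as before, from $C^{\rm po}$. Call a round good if its samples satisfy $|\hat C^{\rm po}-C^{\rm po}|\le\epsilon2^{-t^*}/8$ for all $w\in\mathcal W$ and all $I$. All sample sizes tend to infinity as $\delta\to0$, uniformly in $t$. By Proposition 11, each round is eventually bad with probability at most $\epsilon/10$.

Statements (ii) and (iii) in the proof of Theorem 8 follow as before. For (i), the pilot maximum in a good round with a test is at least $2^{-t^*}/4$. This follows from line 3 if $t\le t^*$, and from $C^*\ge2^{-t^*-1}$ otherwise. The test value $\hat C^{\rm po}(w,I)$ is therefore at least $1-\epsilon$ times the pilot maximum, and hence at least $(1-\epsilon)v$. So the test succeeds.

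The remaining cost calculation is unchanged, and $m=o(L)$. □

By part (a) and Corollary 9, $T^{\rm po}\le T^*$. In the tie-free setting of (1), we thus have $T^{\rm po}\le T^*\le H/2$.

## 6 Implementation and practical issues

1. The exponent $A$ produced by our proof is large, so (1) can be the better bound at moderate confidence. The guarantees can be combined. Run ELR and any other correct race, each at level $\delta/2$, give the latter one draw after every $\lceil1/\epsilon\rceil$ draws of ELR, and return the first answer. An answer forced by a horizon is ignored. Theorem 8 remains true with a larger $A$, and the combination never uses more than $O(1/\epsilon)$ times the draws of the other race.
2. As in the original model, we count draws and not comparisons. Evaluating $\hat C$ is a finite-dimensional but non-convex problem, and $\hat C^{\rm po}$ also involves a search over extensions of the order. We make no claim of polynomial running time.

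## 7 Related work

Racing with reusable samples was studied by Busa-Fekete et al. (2013, 2014). We are not aware of an earlier instance-optimal result for this model. Xu et al. (2019) show the benefit of sample reuse for regret minimization on a known finite total order. Yang and Zhang (2026) identify the arm most likely to beat all others, for exponential families.

For dueling bandits, Bengs et al. (2024) treat Copeland winners with indifferences, and Saad et al. (2026) treat Condorcet winners. Goldberger and Rudi (2026) obtain asymptotically optimal top-$k$ identification under latent-utility models. A duel can be simulated by two draws, so any dueling algorithm that is correct for our task is subject to Theorem 5 and Example 4.

Max–min characteristic times and likelihood-based stopping go back to Chernoff (1959) and Garivier and Kaufmann (2016). The mixture of alternatives in Theorem 5 adapts an idea of Degenne and Koolen (2019). Separating exploration from verification is due to Karnin (2016), and Tuynman and Degenne (2025) use doubling exploration phases to choose an allocation. Poiani et al. (2025) give finite-confidence bounds for Track-and-Stop. Degenne and Serré (2026) study optimal rates for general testing and bandit identification problems. What distinguishes Theorem 8 is that the learner sees only comparisons on an unknown space, and that the remainder depends on the instance only through $T^*$ and $K$.

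Our statistic is a form of empirical likelihood (Owen 2001). The duality used for each option in Theorem 6 follows Honda and Takemura (2010) and Agrawal et al. (2021). For a single mean, Ming et al. (2026) prove a tail bound that is free of the sample size. The low-rank reduction in Theorem 7 is inspired by sampling results for dense optimization problems (Frieze and Kannan 1999; Alon et al. 2003). Those results give additive errors of fixed size, whereas we need errors that are small relative to costs of order $1/n_k$.

## 8 Conclusion and future work

We have replaced the gap-based guarantee for preference-based racing by a finite-sample bound whose leading term is optimal on every instance. It adapts to variances, ignores irrelevant comparisons and needs no horizon.

Three questions remain. The first is the correct dependence of the additive term on $K$. The second is whether the optimal constant can be attained in polynomial time. The third concerns partial orders, where Theorem 12 is only asymptotic and $T^{\rm po}$ is defined as a limit. A closed description of $T^{\rm po}$ would show when transitivity saves rollouts.

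## 9 Appendix

### 9.1 A moment bound

The following auxiliary lemma combines the volume argument for universal portfolios (Cover 1991; Blum and Kalai 1999) with the classical localization in Hellinger distance.

**Lemma 13** *Let $g,g_1,\dots,g_n$ be i.i.d. bounded vectors in $\mathbb R^d$ with mean zero. Let $\Lambda$ be a compact convex neighborhood of the origin on which $1+\lambda\cdot g\ge0$ almost surely. Put $W(\lambda)=\prod_{i}(1+\lambda\cdot g_i)$ and $W^*=\max_\Lambda W$. Then, for $0<\epsilon\le1/2$,*
$$\mathbb E(W^*)^{1-\epsilon}\le(100/\epsilon)^{d+1}.$$

*Proof* The case $d=0$ is trivial. Put $\theta=\epsilon/2$ and $\alpha=\epsilon/50$. Writing $Y=1+\lambda\cdot g$, let
$$h(\lambda)^2=n\,\mathbb E(\sqrt Y-1)^2=2n(1-\mathbb E\sqrt Y).$$
The function $h^2$ is convex and continuous. For integers $j\ge1$, the set $\Lambda_j=\{h^2\le j\}$ is therefore convex, contains the origin and has positive volume. The inequalities
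$$Y^{1-\theta}\le(1-2\theta)Y+2\theta\sqrt Y,\qquad\frac2{1+Y}\le\frac{3-Y}2+(\sqrt Y-1)^2$$
give $\mathbb EW(\lambda)^{1-\theta}\le e^{-\theta h(\lambda)^2}$ and $\mathbb EW(\lambda/2)^{-1}\le e^{h(\lambda)^2}$.

Let $U_j$ and $V_j$ be the uniform averages over $\lambda\in\Lambda_j$ of $W(\lambda)^{1-\theta}\,\mathbb I\{h(\lambda)^2\ge(j-1)/4\}$ and of $W(\lambda/2)^{-1}$, respectively. Then $\mathbb EU_j\le e^{-\theta(j-1)/4}$ and $\mathbb EV_j\le e^j$.

Let $\lambda^*$ maximize $W$, and consider the event $\mathcal B_j=\{j-1\le h(\lambda^*)^2<j\}$. For $u\in\Lambda_j$, put $\lambda_u=(1-\alpha)\lambda^*+\alpha u/2\in\Lambda_j$. For $x,y\ge0$,
$$\big|\sqrt{(1-\alpha)x+\alpha y}-\sqrt x\big|\le\sqrt\alpha\,|\sqrt y-\sqrt x|.$$
Hence $h(\lambda_u)\ge\sqrt{j-1}-2\sqrt{\alpha j}$. As $\alpha\le1/100$, this implies $h(\lambda_u)^2\ge(j-1)/4$.

By concavity,
$$(1-\alpha)\log W^*\le\log W(\lambda_u)-\alpha\log W(u/2).$$
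Average over $u\in\Lambda_j$ and use Jensen's inequality. The points $\lambda_u$ fill a copy of $\Lambda_j$ scaled by $\alpha/2$, so on $\mathcal B_j$,
$$(W^*)^{1-\alpha}\le\big((2/\alpha)^dU_j\big)^{1/(1-\theta)}V_j^\alpha .$$
Let $p=(\alpha+1/(1-\theta))^{-1}\le1$. Then $p(1-\alpha)\ge1-\epsilon$. Since $W^*\ge1$, raising to the power $p$ and applying Hölder's inequality gives
$$\mathbb E\big[(W^*)^{1-\epsilon}\mathbb I_{\mathcal B_j}\big]\le(2/\alpha)^de^{-(1-p\alpha)\theta(j-1)/4+p\alpha j}\le(100/\epsilon)^de^{\alpha-\theta(j-1)/5}.$$
The last exponential factors sum over $j$ to at most $12/\epsilon$. □
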